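# A Short Proof of Convergence for Two Layer ReLU Networks with Smooth Input Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Park stated a linear convergence theorem for population gradient descent on a two layer ReLU network, under a smoothness condition on the input distribution. We give a short proof. The gradient equals a symmetric matrix applied to the error, plus cross terms, so one triangle inequality replaces the two long estimates of the original argument. The proof also allows a larger learning rate and gives a faster contraction. In addition, we resolve a mismatch between two notions of angle in the original argument.

**Key words:** Gradient descent, ReLU network, Input distribution, Linear convergence

## Chapter 1. Introduction

Gradient descent often trains ReLU networks well, although their loss is not convex. Many explanations of this need Gaussian inputs, as in Brutzkus and Globerson [1]. Du, Lee and Tian [2] treated a convolutional filter using only the second moments of the input on activation regions. Park [4, Theorem 3.4] adapted their theorem to a network with $n$ hidden neurons. That proof expands the gradient over pairs of regions, bounds its inner product with the error from below, bounds its norm from above, and balances the two bounds. Yehudai and Shamir [5] also argue through this inner product, for one neuron and under different assumptions. We know of no other proof of Park's theorem.

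Our proof needs neither bound. The term on which the student is active and the teacher is inactive is a positive semidefinite matrix applied to the error. We absorb it into the main term and read the contraction from the eigenvalues. The regions and the favorable sign of this term come from [2]. Linearizing an update by a secant slope is a classical device, used for example by Oymak and Soltanolkotabi [3] for strictly increasing activations.

The statement in [4] needs some care. Its hypotheses concern weights whose neurons all make the same angle with their teachers, but its proof applies them to arbitrary iterates. We prove the statement as given, and show that its learning rate condition cannot be met when $n\ge2$. The same short argument proves two local versions with the same constants, whose hypotheses can be met with several neurons.

**Chapter 2** presents the idea for one neuron. **Chapter 3** states the general theorem and examines its hypotheses, and **Chapter 4** concludes. The main proof is in the **Appendix**.

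## Chapter 2. The case n = 1

Let $z\in\mathbb R^k$, $k\ge2$, be a random input with $\mathbb E\|z\|^2<\infty$. We stack the weights into one vector $W=(w_1,\dots,w_n)\in\mathbb R^{kn}$. The teacher $W_*$ has nonzero blocks $w_{i,*}$. With $\sigma(x)=\max(x,0)$, the network and its loss are

$$f(W,z)=\frac1n\sum_{i=1}^n\sigma(w_i^\top z),\qquad \ell(W,z)=\frac12\big(f(W,z)-f(W_*,z)\big)^2 .$$

Taking $\sigma'(0)=1$, we study

$$W^{t+1}=W^t-\eta_t\,g(W^t),\qquad g(W)=\mathbb E[\nabla\ell(W,z)].$$

Vectors carry the Euclidean norm and matrices the operator norm. We write $A\preceq B$ when $B-A$ is positive semidefinite. For a symmetric matrix $H$, diagonalization gives

$$\mu I\preceq H\preceq LI,\quad \eta\ge0,\quad \eta L\le1\quad\Longrightarrow\quad\|I-\eta H\|\le1-\eta\mu. \tag{2.1}$$

**Definition 2.1.** *(from [2])* Put

$$R(x,y)=\{z:x^\top z\ge0,\ y^\top z\ge0\},\qquad \mathbf R_{x,y}=\mathbb E\big[zz^\top\mathbb I\{R(x,y)\}\big].$$

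**Definition 2.2.** *(from [2])* For $n=1$, put

$$m_{\min}(\phi)=\inf_{\angle(w,w_*)=\phi}\lambda_{\min}(\mathbf R_{w,w_*}),\qquad m_{\max}(\phi)=\sup_{\angle(w,w_*)=\phi}\lambda_{\max}(\mathbf R_{w,w_*}).$$

Rotating $w$ away from $w_*$ shrinks $R(w,w_*)$, so this $m_{\min}$ is nonincreasing.

**Theorem 2.3.** *Let $\theta=\angle(w,w_*)$ and $\|\mathbf R_{w,-w_*}\|\le\alpha\theta$. If $\eta\ge0$ and $\eta(m_{\max}(\theta)+\alpha\theta)\le1$, then*

$$\|w-\eta g(w)-w_*\|\le(1-\eta\,m_{\min}(\theta))\|w-w_*\|.$$

*Proof.* Write $a=w^\top z$ and $b=w_*^\top z$. Then $\sigma'(a)(\sigma(a)-\sigma(b))=s\,(a-b)$, where $s=1$ if $a,b\ge0$, $s=a/(a-b)\in[0,1]$ if $a\ge0>b$, and $s=0$ if $a<0$. Hence $g(w)=H(w-w_*)$ with $H=\mathbb E[szz^\top]$, and

$$\mathbf R_{w,w_*}\preceq H\preceq\mathbf R_{w,w_*}+\mathbf R_{w,-w_*}.$$

Apply (2.1). □

## Chapter 3. Extension to arbitrary n

With several neurons, the regions of different neurons interact. Three random vectors record all of these interactions.

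**Definition 3.1.** Let $p,u,v\in\mathbb R^{kn}$ have the blocks

$$p_i=\frac zn\,\mathbb I\{R(w_i,w_{i,*})\},\qquad u_i=\frac zn\,\mathbb I\{R(w_i,-w_{i,*})\},\qquad v_i=\frac zn\,\mathbb I\{R(-w_i,w_{i,*})\}.$$

The block matrices of [4, Definition 3.1] are then

$$\begin{aligned}
\mathbf B_{000}&=\mathbb E[pp^\top],&\mathbf B_{001}&=\mathbb E[pu^\top],&\mathbf B_{010}&=\mathbb E[pv^\top],\\
\mathbf B_{100}&=\mathbb E[up^\top],&\mathbf B_{101}&=\mathbb E[uu^\top],&\mathbf B_{110}&=\mathbb E[uv^\top].
\end{aligned}$$

**Definition 3.2.** *(from [4])* Say that $W$ *has angle* $\phi$ if $\angle(w_i,w_{i,*})=\phi$ for every $i$. Over all such $W$, put

$$m_{\min}(\phi)=\inf\lambda_{\min}(\mathbf B_{000}),\qquad m_{\max}(\phi)=\sup\lambda_{\max}(\mathbf B_{000}).$$

**Assumption 3.3.** *(from [4], on an interval $J$) There are $\alpha,m^{ex}>0$ such that every $W$ of angle $\phi\in J$ satisfies*

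$$\|\mathbf B_{100}\|,\ \|\mathbf B_{001}\|,\ \|\mathbf B_{010}\|,\ \|\mathbf B_{110}\|\le m^{ex}\phi,\qquad\|\mathbf B_{101}\|\le\alpha\phi. \tag{3.1}$$

We treat three settings.

- **(a)** Assumption 3.3 holds on $[0,\pi/2]$. This covers the statement in [4], which places no restriction on $\phi$. It is also the range used in [2].
- **(b)** It holds on $[0,\phi_0]$, with $\phi_0$ as below, and the neurons of each iterate share a common angle. The proof in [4] tacitly uses such a common angle.
- **(c)** It holds on $[0,\phi_0]$, where "has angle $\phi$" now means $\angle(W,W_*)=\phi$ in both Definition 3.2 and Assumption 3.3. No common angle is required.

The gradient expansion in [4] treats the regions as disjoint. In (b) and (c) we keep this convention: the hyperplanes orthogonal to the neurons of the teacher and of the iterates have probability zero. Setting (a) does not need it.

**Theorem 3.4.** *(Park [4] for setting (a)) Let $\|W^0-W_*\|<\|W_*\|$ and $\phi_t=\arcsin(\|W^t-W_*\|/\|W_*\|)$. In any of the settings (a), (b), (c), suppose that the learning rates satisfy*

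$$0\le\eta_t\le\inf_{0\le\phi\le\phi_t}\frac{m_{\min}(\phi)-10m^{ex}}{2\,(m_{\max}(\phi)+14m^{ex}+4\alpha)^2}. \tag{3.2}$$

*Then $W^t$ has an angle $\theta_t\le\phi_t$, and*

$$\|W^{t+1}-W_*\|^2\le\Big(1-\frac{\eta_t\,(m_{\min}(\theta_t)-10m^{ex})}2\Big)\|W^t-W_*\|^2. \tag{3.3}$$

*In setting (a), this also holds with $m_{\min}(\phi_t)$ in place of $m_{\min}(\theta_t)$.*

*Proof.* See Section 5.1. □

In [4], $m_{\max}$ is also written $L$, and $m^{ex}$ is written $m^{ex}_{max}$ or $L_{ex}$. The argument of $m_{\min}$ in (3.3) is omitted there. The proof in [4] uses $\theta_t$, while the corresponding statement in [2] uses $\phi_t$.

Condition (3.2) requires $m_{\min}(0)\ge10m^{ex}$. The next theorem shows that this fails in setting (a) whenever $n\ge2$, which is why we include (b) and (c).

**Theorem 3.5.** *If $n\ge2$ and Assumption 3.3 holds at $\phi=\pi/2$, then $m_{\min}(0)\le2\pi m^{ex}<10m^{ex}$.*

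*Proof.* Fix a unit vector $x\in\mathbb R^k$ and put

$$c_{ij}=n^{-2}\,\mathbb E\big[(x^\top z)^2\,\mathbb I\{w_{i,*}^\top z\le0\le w_{j,*}^\top z\}\big].$$

At $W=W_*$, testing $\mathbf B_{000}$ on $(x,-x,0,\dots,0)/\sqrt2$ gives $m_{\min}(0)\le(c_{12}+c_{21})/2$.

Choose nonzero $y_i\perp w_{i,*}$. The four weights $(\pm y_1,\pm y_2,y_3,\dots,y_n)$ have angle $\pi/2$, and their regions $R(w_1,-w_{1,*})\cap R(-w_2,w_{2,*})$ cover the event in $c_{12}$. These regions define the $(1,2)$ blocks of the four matrices $\mathbf B_{110}$. Hence $c_{12}\le4m^{ex}\pi/2$, and likewise for $c_{21}$. □

**Example 3.6.** Let $n=k=2$, $w_{1,*}=(1,0)$ and $w_{2,*}=(-\frac1{10},0)$. Let $z$ be uniform on the four points $(\pm1,1)$, $(\pm1,2)$. Whenever each neuron has the same signs on these points as its teacher, $u=v=0$ and $\mathbf B_{000}$ is one fixed positive definite matrix.

*Setting (c) admits positive learning rates.* Let $\|W^0-W_*\|<1/25$. Every $W$ with $\angle(W,W_*)\le\phi_0$ has a positive multiple within $1/25$ of $W_*$, so it has the teacher's signs. Thus (3.1) holds with arbitrarily small $m^{ex}$, and the bound in (3.2) is positive.

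*The common angle in (b) cannot be dropped.* Let $W^0=((1,0),(0,-\frac1{10}))$. Then $\phi_0<0.15<\arctan\frac12$, so all weights with a common angle at most $\phi_0$ have the teacher's signs. Again the bound in (3.2) is positive for small $m^{ex}$. However, the residual at $W^0$ vanishes on the two inputs with first coordinate $1$, and both neurons are inactive on the other two. So $g(W^0)=0$ and the error never decreases.

## Chapter 4. Conclusion

Park's contraction estimate follows from one identity for the gradient and one triangle inequality. The intermediate estimate (5.1) is also stronger than (3.3). Suppose that $m_{\min}-10m^{ex}\ge\mu>0$ and $m_{\max}+14m^{ex}+4\alpha\le D$ on $[0,\phi_0]$. Then (5.1) allows the learning rate $1/D$, and relative error $\varepsilon$ is reached in $O\big((D/\mu)\log(1/\varepsilon)\big)$ steps. The bounds (3.2) and (3.3) give $O\big((D/\mu)^2\log(1/\varepsilon)\big)$. For several neurons, Theorem 3.5 and Example 3.6 point to (c) as the useful form of the theorem.

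## Chapter 5. Appendix

### 5.1 Proof of Theorem 3.4

We begin with settings (b) and (c). Let $W$ be an iterate of angle $\theta$, put $\Delta=W-W_*$, and suppose that $\|\Delta\|\le\|W^0-W_*\|<\|W_*\|$. We show that, for $\eta\ge0$ with $\eta(m_{\max}(\theta)+\alpha\theta)\le1$,

$$\|\Delta-\eta g(W)\|\le\big(1-\eta\,(m_{\min}(\theta)-8m^{ex})\big)\|\Delta\|. \tag{5.1}$$

**The angle.** The distance from a vector $y$ to a ray from the origin at angle $\theta$ to $y$ is $\|y\|\sin\min(\theta,\pi/2)$. Apply this to $W_*$ in (c), or to each $w_{i,*}$ and sum the squares in (b). Since $\|\Delta\|<\|W_*\|$, we obtain

$$\theta\le\arcsin\frac{\|\Delta\|}{\|W_*\|}\le\frac\pi2\,\frac{\|\Delta\|}{\|W_*\|}. \tag{5.2}$$

In particular $\theta\le\phi_0$, so (3.1) holds at $W$.

**The gradient.** Almost surely $\nabla f(W,z)=p+u$, $f(W,z)=(p+u)^\top W$ and $f(W_*,z)=(p+v)^\top W_*$. Therefore

$$g(W)=\mathbb E\big[(p+u)(p^\top\Delta+u^\top W-v^\top W_*)\big].$$

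The definition of $u$ gives $u^\top W\ge0\ge u^\top W_*$. So $u^\top W=s\,u^\top\Delta$ with $s=s(z)\in[0,1]$, where we take $s=0$ if $u^\top\Delta=0$. Using this in the term $u\,u^\top W$ gives $g(W)=H\Delta+e$, where

$$H=\mathbb E[pp^\top+s\,uu^\top],\qquad e=\mathbf B_{100}\Delta+\mathbf B_{001}W-(\mathbf B_{010}+\mathbf B_{110})W_* .$$

The matrix $H$ is symmetric and $\mathbf B_{000}\preceq H\preceq\mathbf B_{000}+\mathbf B_{101}$. Hence $\|I-\eta H\|\le1-\eta\,m_{\min}(\theta)$ by (2.1). By (3.1) and (5.2),

$$\|e\|\le m^{ex}\theta\,(\|\Delta\|+\|W\|+2\|W_*\|)\le5m^{ex}\theta\|W_*\|\le8m^{ex}\|\Delta\|.$$

The triangle inequality for $\Delta-\eta g(W)=(I-\eta H)\Delta-\eta e$ proves (5.1).

**The constants.** Take $W=W^t$, so that $\theta_t\le\phi_t$ by (5.2). Put

$$\gamma=m_{\min}(\theta_t)-10m^{ex},\qquad D=m_{\max}(\theta_t)+14m^{ex}+4\alpha .$$

Condition (3.2) gives $0\le\eta_t\le\gamma/(2D^2)$. Thus $0\le\gamma\le D$ and $\eta_tD\le\frac12$, so (5.1) applies. The squared error is multiplied by at most $(1-\eta_t\gamma)^2\le1-\eta_t\gamma/2$, which is (3.3). Since the error does not grow, induction gives (3.3) for every $t$.

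**Setting (a).** By Theorem 3.5, condition (3.2) forces $n=1$. Every $W$ with $\|\Delta\|<\|W_*\|$ is then a single nonzero neuron, so it has an angle, and (5.2) holds. Theorem 2.3 gives (5.1) without any convention on hyperplanes, and the preceding paragraph gives (3.3). Finally, $m_{\min}(\theta_t)\ge m_{\min}(\phi_t)$ because $m_{\min}$ is nonincreasing for $n=1$. □
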